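# How Many Conjugate Gradient Steps Does Successive Convex Approximation Need to Escape Saddle Points?

Claude

*Autonomous unpublished manuscript*

**Abstract.** Perturbed successive convex approximation (P-SCA) minimizes a convex surrogate exactly at every iteration. We ask what happens when a quadratic surrogate of condition number at most $\kappa$ receives only $k$ conjugate gradient (CG) steps. The number of steps needed to escape saddle points in dimension $d$ has a phase transition at $\kappa=2$. It is $O(\log\log d)$ for $\kappa<2$, and $(1+o(1))\log d/(2\log\log d)$ at $\kappa=2$. For $\kappa>2$ it is proportional to $\log d$, and we find the exact constant: it is set by the Chebyshev rate for condition number $\kappa-1$, not $\kappa$. With fewer steps, the perturbed iterates can converge to a strict saddle with overwhelming probability. For arbitrary inner solvers, we show that the critical relative error is $d^{-1/2}$ up to logarithmic factors.

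## 1 Introduction

Successive convex approximation (SCA) replaces a non-convex problem by a sequence of strongly convex ones [Scutari et al., 2017]. Bedi, Rajawat and Aggarwal [2019] proposed adding random perturbations to SCA, with the aim of reaching an $\epsilon$ second order stationary point in $\mathrm{polylog}(d)/\epsilon^2$ iterations. Their algorithm uses the exact minimizer of each surrogate. In high dimension this is rarely available, and the usual substitute for a quadratic surrogate is a few CG steps.

A single CG step already gives descent, so truncation is harmless for first order stationarity. Near a saddle it can reverse the effect of negative curvature. Consider the objective $-3u_0^2+\frac12u_1^2+u_2^2$, the surrogate Hessian $\mathrm{diag}(6,1,2)$, and step size $\eta$. Exact minimization multiplies $u_0$ by $1+\eta$ and the other coordinates by $1-\eta$. If $u_0$ is relatively small, two CG steps use a residual polynomial close to $(1-\lambda)(1-\lambda/2)$, which equals $10$ at $\lambda=6$. The coordinate $u_0$ is then multiplied by about $1-9\eta$. The unstable direction has become the most stable one.

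This paper asks how many inner steps prevent such behavior. Let $k_c$ be the number of CG steps from which P-SCA succeeds on every instance. As $d\to\infty$, we prove

$$
k_c=\begin{cases}
O(\log\log d), & \kappa<2,\\[1mm]
(1+o(1))\dfrac{\log d}{2\log\log d}, & \kappa=2,\\[3mm]
\dfrac{\log d}{2\log(1/q_*)}+O(\log\log d), & \kappa>2,
\end{cases}
\qquad q_*:=\frac{\sqrt{\kappa-1}-1}{\sqrt{\kappa-1}+1}. \tag{1}
$$

Accuracy alone does not explain (1). We show that an arbitrary solver needs relative error about $d^{-1/2}$, which CG reaches in the worst case only after order $\log d$ steps, for every $\kappa>1$. But a solver also escapes if its error varies slowly with the input. Our main tool is an inequality showing that, on every input, CG either has a slowly varying error or has converged at the faster rate $q_*^k$.

## 2 Related Work

Jin et al. [2017] showed that perturbed gradient descent escapes saddles with polylogarithmic dependence on $d$. We use their idea of coupling two trajectories to show that the set of bad perturbations is thin. Zhang, Fattahi and Zhang [2023] treat Lipschitz, well-conditioned variable metrics, which correspond to exactly minimized quadratic surrogates.

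Bedi et al. [2019] view SCA as inexact gradient descent and suggest that a bounded error suffices for escape. The proof of their Lemma 5 assigns the same error vector to two different trajectories. We do not use their results, and Theorem 1(b) below shows that a bounded error is not enough.

The closest guarantee we know is that of Davis, Díaz and Drusvyatskiy [2022, Theorem 3.2]. They obtain $\tilde O(\epsilon^{-2})$ iterations with failure probability $\delta$ when the relative gradient error is at most about $\delta\epsilon^3d^{-1/2}$. For our algorithm, Theorem 1 removes the factor $\delta\epsilon^3$ and gives a matching lower bound. Their method, unlike ours, uses no function values and also allows an additive error. Jin et al. [2018] tolerate an additive gradient error of order $\epsilon/\sqrt d$ by smoothing, at a cost polynomial in $d$.

Royer, O'Neill and Wright [2020] and Dragomir et al. [2026] obtain second order guarantees by running CG on the true Hessian, possibly shifted, so that CG itself can encounter negative curvature. A convex surrogate has none to encounter. Gratton et al. [2014] computed the derivative of a CG iterate with respect to the right-hand side, and that part of Lemma 4 is their calculation. Lemma 5 uses Szegő's correspondence between orthogonal polynomials on an interval and on the circle [Szegő, 1975, §11.5].

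## 3 Preliminaries

Norms are Euclidean or operator norms. For a polynomial $f$, we write $\|f\|_\infty=\max_{[1,\kappa]}|f|$.

**Definition 1** (Stationarity). A point $x$ is a *strict saddle* of $U$ if $\nabla U(x)=0$ and $\lambda_{\min}(\nabla^2U(x))<0$. It is an *$\epsilon$ second order stationary point* ($\epsilon$-SOSP) if $\|\nabla U(x)\|\le\epsilon$ and $\lambda_{\min}(\nabla^2U(x))\ge-\sqrt{L_2\epsilon}$, where $L_2$ is the Lipschitz constant of the Hessian.

**Definition 2** (Truncated CG). Let $I\preceq B\preceq\kappa I$. In exact arithmetic, $k$ steps of CG for $Bs=g$, started at zero, return $s=B^{-1}(g-e)$ with $e=p(B)g$. The *residual polynomial* $p$ minimizes $\|B^{-1/2}p(B)g\|$ subject to $\deg p\le k$ and $p(0)=1$. Equivalently,

$$
\langle f(B)g,e\rangle=0\quad\text{whenever }\deg f<k. \tag{2}
$$

Suppose $e\ne0$. Then the spectral measure $\nu$ of $B$ at the unit vector $g/\|g\|$ has at least $k+1$ atoms, and $p$ is its orthogonal polynomial of degree $k$. In particular, $p$ has $k$ simple zeros in $[1,\kappa]$. In this case we put

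$$
\rho=\|e\|/\|g\|,\qquad M=\|p\|_\infty .
$$

## 4 Problem Formulation

We minimize $U:\mathbb R^d\to\mathbb R$ from an initial point $x_0$, using the surrogates

$$
\tilde U(x;y)=U(y)+\nabla U(y)^T(x-y)+\tfrac12(x-y)^TB(y)(x-y).
$$

Damped Gauss–Newton models have this form. A *solver* is a Borel map $s$ such that $x-s(x)$ approximates the minimizer of $\tilde U(\cdot\,;x)$. Its residual and the resulting SCA update are

$$
e(x)=\nabla U(x)-B(x)s(x),\qquad \Phi(x)=x-\eta s(x).
$$

Fix $\epsilon>0$ and $\delta\in(0,1)$, and let $L_1,L_2,\Delta_U$ be the constants of Assumption 1 below. Define

$$
\gamma=\sqrt{L_2\epsilon},\qquad \ell=\sqrt{\epsilon/L_2},\qquad \chi=C_0\log\frac{dL_1\Delta_U}{\epsilon^2\delta}.
$$

---

**Algorithm 1: P-SCA with an inexact solver**

Set $\eta=1/L_1$, $g_{\rm th}=\epsilon\chi^{-5}$, $f_{\rm th}=\gamma\ell^2\chi^{-8}$, $t_{\rm th}=\lceil\chi/(\eta\gamma)\rceil$ and $x=x_0$. Choose a radius $r\in[\epsilon\chi^{-5}/L_1,\ \ell\chi^{-5}]$.

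1. While $\|\nabla U(x)\|>g_{\rm th}$, set $x\leftarrow\Phi(x)$.
2. Set $\tilde x=x$ and make up to $\lceil\chi\rceil$ independent *trials*. In each, draw $\xi$ uniformly from the ball of radius $r$ and compute $x'=\Phi^{t_{\rm th}}(\tilde x+\xi)$. If $U(x')\le U(\tilde x)-f_{\rm th}$, set $x\leftarrow x'$ and go to Step 1.
3. If every trial fails, return $\tilde x$.

---

This is the scheme of Bedi et al. with repeated trials, different logarithmic factors, and a range of radii. The smallest radius is theirs up to logarithms. The radius enters our results through

$$
\Lambda=\sqrt d\,\ell/r ,
$$

the ratio of the length scale $\ell$ to a typical coordinate of the perturbation. The largest radius gives $\Lambda=\sqrt d\,\chi^5$.

## 5 Convergence analysis

### 5.1 Required assumptions

**Assumption 1.** The gradient of $U$ is $L_1$-Lipschitz, its Hessian is $L_2$-Lipschitz, and $U(x_0)-\inf U\le\Delta_U$.

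**Assumption 2.** The matrices $B(y)$ are symmetric, $L_B$-Lipschitz in $y$, and satisfy $I\preceq B(y)\preceq\kappa I$, where $\kappa>1$.

**Assumption 3.** The accuracy $\epsilon$ is small enough that $2\gamma\le L_1$, $L_B\ell\le1$ and $40\gamma\ell^2\le\Delta_U$.

An *instance* is a triple $(U,B,x_0)$ satisfying these assumptions. The letter $C$ denotes constants that depend only on $\kappa$ and may change between occurrences. We fix $C_0=C_0(\kappa)$ large enough that $\chi\ge C_0$ dominates these constants, and that

$$
\sqrt d\,\chi^5\le\Lambda\le2^{\chi/\kappa},\qquad \log(2t_{\rm th})\le\chi,\qquad \eta\gamma t_{\rm th}\le2\chi. \tag{3}
$$

The powers of $\chi$ have not been optimized.

### 5.2 Main results

We say that Algorithm 1 *succeeds* if it stops after at most $C\chi^{10}L_1\Delta_U/\epsilon^2$ updates and returns an $\epsilon$-SOSP with probability at least $1-\delta$.

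We say that it is *trapped* if both of the following hold with probability at least $1-\exp(-\chi^2/3)$:

- It returns a point with $\lambda_{\min}(\nabla^2U)=-2\gamma$.
- Each of its trials, if continued forever, converges to a strict saddle.

**Theorem 1** (Arbitrary solvers).

*(a) If $\|e(x)\|\le\|\nabla U(x)\|/\Lambda$ for all $x$, then Algorithm 1 succeeds.*

*(b) If $d\ge2$, there are an instance with $B\equiv I$ and a solver with $\|e(x)\|\le\chi^{12}\|\nabla U(x)\|/\Lambda$ for which Algorithm 1 is trapped.*

**Theorem 2** (Conjugate gradients). *Let the solver be $k$ steps of CG. For $\kappa>2$, put*

$$
k_*=\frac{\log\Lambda}{\log(1/q_*)}.
$$

*There is a constant $C_1=C_1(\kappa)$ with the following properties.*

*(a) If $\kappa<2$ and $k\ge C_1\log\chi$, then Algorithm 1 succeeds on every instance.*

*(b) If $\kappa>2$ and $k\ge k_*+C_1\log\chi$, then it succeeds on every instance.*

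*(c) If $\kappa>2$ and $2\le k\le\min\{d-1,\ k_*-C_1\log\chi\}$, with $k$ even or $k\ge C_1$, then it is trapped on some instance.*

The instances in (c) are simple: $B$ is constant and diagonal, and $U$ is bounded, Lipschitz, separable, and quadratic on the region visited.

**Theorem 3** (Phase transition). *Fix $\kappa,L_1,L_2,L_B,\Delta_U,\epsilon,\delta$, and let $d\to\infty$ with any admissible radii. Let $k_c$ be the least integer such that Algorithm 1 with $k$ CG steps succeeds on every instance for all $k\ge k_c$. Then (1) holds.*

At $\kappa=2$, our lower bound delays escape beyond the trial length $t_{\rm th}$. For $\kappa>2$, longer trials do not help.

We first isolate the property of a solver that guarantees escape. Put $\sigma=\chi^{-3}$ and $R=\ell\chi^{-3}$. For points $x,x'$, write $g=\nabla U(x)$, $g'=\nabla U(x')$ and $G=\max\{\|g\|,\|g'\|\}$. Call a solver *stable* if, for all $x,x'$,

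$$
\|e(x)\|\le2\sigma\|g\|,\qquad
\|e(x)-e(x')\|\le\sigma\|g-g'\|+G\Big(\frac{\|x-x'\|}{\ell}+\frac2\Lambda\Big). \tag{4}
$$

**Lemma 1.** *A stable solver satisfies $\|g\|\le2\kappa\|s(x)\|$ and $U(\Phi(x))\le U(x)-\frac\eta4\|s(x)\|^2$.*

*Proof.* Since $\|e\|\le\|g\|/2$, we have $\|g\|\le2\|Bs\|\le2\kappa\|s\|$. Hence

$$
g^Ts=s^TBs+e^Ts\ge(1-4\kappa\sigma)\|s\|^2\ge\tfrac34\|s\|^2 .
$$

Insert this into $U(x-\eta s)\le U(x)-\eta g^Ts+\frac\eta2\|s\|^2$. ∎

A large perturbation can raise $U$ by much more than $f_{\rm th}$, so the total decrease of $U$ does not by itself confine a failed trial. The next lemma confines it nevertheless.

**Lemma 2.** *Suppose the solver is stable and $\|\nabla U(\tilde x)\|\le g_{\rm th}$. Along a failed trial, the vectors $y_t=B(\tilde x)^{1/2}(\Phi^t(\tilde x+\xi)-\tilde x)$ satisfy*

$$
\|y_0\|+\sum_{t<t_{\rm th}}\|y_{t+1}-y_t\|\le R.
$$

**Lemma 3.** *If in addition $\lambda_{\min}(\nabla^2U(\tilde x))\le-\gamma$, then a trial fails with probability at most $1/2$.*

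The next two lemmas concern CG alone. The first shows that $M$ controls its sensitivity. The second shows that $M$ is small unless the residual is very small.

**Lemma 4.** *Let $(B,g)$ move along a line segment on which $I\preceq B\preceq\kappa I$. The CG residual $e$ is continuous along the segment. Where $e\neq0$ it is smooth, and for a constant $C_2=C_2(\kappa)$,*

$$
\|\dot e\|\le C_2k^6M\big(\|\dot g\|+\|g\|\,\|\dot B\|\big).
$$

**Lemma 5.** *Whenever $e\ne0$,*

$$
\begin{aligned}
M&\le(\kappa-1)^k &&\text{if }\kappa<2,\\
\rho^2&\le C\Big(\frac{\log(C/M)}{2k-1}\Big)^{2k-1} &&\text{if }\kappa=2,\\
\rho\,M^{1/(\kappa-2)}&\le Cq_*^k &&\text{if }\kappa>2.
\end{aligned}
$$

The lower bounds use surrogates with $k+1$ relevant eigenvalues. For distinct nodes $\theta_0,\dots,\theta_k\in[1,\kappa]$, let $c_i$ be the value at $0$ of the $i$-th Lagrange basis polynomial. Put

$$
\omega=\frac1{c_0}=\prod_{j=1}^k\Big(1-\frac{\theta_0}{\theta_j}\Big),\qquad N=1+\sum_{j=1}^k|c_j|.
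$$

**Lemma 6.**

*(a) Let $\kappa>2$. For every even $k\ge2$ and every odd $k\ge C$, there are nodes with $\omega=\min\{2,\kappa-1\}$ and $N\le(2k)^Cq_*^{-k}$.*

*(b) Let $\kappa=2$. For every even $k\ge2$ and $\vartheta\in(0,1)$, there are nodes with $\theta_0=2$, $1-\vartheta\le\omega\le1$ and $N\le(Ck/\vartheta)^k$.*

Lemmas 2–6 are proved in the supplementary material.

**Proof of the upper bounds in Theorems 1–3.**

*Stable solvers succeed.* By Lemma 1, each update in Step 1 lowers $U$ by at least $\eta g_{\rm th}^2/(16\kappa^2)$. Step 2 is entered at most $2\Delta_U/f_{\rm th}$ times, and each visit costs at most $\lceil\chi\rceil t_{\rm th}$ updates. Both totals are at most $C\chi^{10}L_1\Delta_U/\epsilon^2$. By Lemma 3, the probability of returning a point that is not an $\epsilon$-SOSP is at most

$$
\frac{2\Delta_U}{f_{\rm th}}\,2^{-\chi}\le2\chi^8\,\delta\exp(\chi/C_0)\,2^{-\chi}\le\delta .
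$$

The solvers of Theorem 1(a) satisfy (4) by the triangle inequality, which proves that statement.

*A criterion for CG.* We claim that CG is stable if, on every input,

$$
\rho>1/\Lambda\quad\Longrightarrow\quad C_2k^6M\le\sigma. \tag{5}
$$

Join $(B,g)$ to $(B',g')$ by a segment parametrized by $[0,1]$, and let $Z$ be the closed set on which $\|e\|\le G/\Lambda$. Outside $Z$, Lemma 4 and (5) give $\|\dot e\|\le\sigma(\|g-g'\|+G\|B-B'\|)$. Integrate from $0$ to $\min Z$ and from $\max Z$ to $1$, or over all of $[0,1]$ if $Z$ is empty. This gives

$$
\|e-e'\|\le\sigma\big(\|g-g'\|+G\|B-B'\|\big)+2G/\Lambda .
$$

Since $L_B\le1/\ell$, the second part of (4) follows. The choice $(B',g')=(B,0)$ gives the first part.

*Verification of (5).* We apply Lemma 5 in each regime.

- If $\kappa<2$, then $C_2k^6(\kappa-1)^k\le\sigma$ for all $k\ge C_1\log\chi$.
- If $\kappa>2$, write $k=k_*+j$ and note that $k_*\le C\chi$ by (3). When $\rho>1/\Lambda=q_*^{k_*}$, we have $M\le Cq_*^{(\kappa-2)j}$. Hence $C_2k^6M\le C(\chi+j)^6q_*^{(\kappa-2)j}\le\sigma$ for all $j\ge C_1\log\chi$.
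- If $\kappa=2$, work in the limit of Theorem 3, where $\chi=\Theta(\log d)$ and $\log\Lambda=\frac12\log d+O(\log\log d)$. Fix $\zeta>0$ and let $k\ge(1+\zeta)\log\Lambda/\log\log\Lambda$. If $C_2k^6M>\sigma$, then $\log(C/M)=O(\log k)$. Hence $\log(1/\rho)\ge(1-o(1))k\log k\ge\log\Lambda$ for large $d$.

This proves Theorem 2(a,b) and the three upper bounds in (1). ∎

**Proof of the lower bounds in Theorems 1–3.**

*The objective.* Let $\phi$ be the even function with $\phi(0)=\phi'(0)=0$ whose second derivative interpolates linearly between

$$
(0,1),\quad(1,1),\quad(3,-1),\quad(3.5,-1),\quad(4.5,0)
$$

and vanishes beyond $4.5$. Then $\phi(t)=t^2/2$ on $[-1,1]$, $0\le\phi\le4$, $|\phi''|\le1$, and $\phi''$ is $1$-Lipschitz.

Let $k\le C\chi$, and denote the first $k+1$ coordinates of $x$ by $u_0,\dots,u_k$. With $\mu=\gamma\chi^{-10}$, define

$$
U(x)=4\ell^2\Big[\mu\sum_{j=1}^k\theta_j\,\phi\Big(\frac{u_j}{2\ell}\Big)-2\gamma\,\phi\Big(\frac{u_0}{2\ell}\Big)\Big].
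$$

On the box $\max_i|u_i|\le2\ell$, this equals $\frac\mu2\sum_{j\ge1}\theta_ju_j^2-\gamma u_0^2$. Let $x_0$ have $u_1=\dots=u_k=\ell$ and all other coordinates zero. Then $U(x_0)\le f_{\rm th}/4$ and $\|\nabla U(x_0)\|\le g_{\rm th}$. The Hessian has norm at most $2\gamma\le L_1$ and Lipschitz constant at most $\gamma/\ell=L_2$, and $U\ge-32\gamma\ell^2$. So Assumption 1 holds, and the algorithm goes directly to Step 2.

A coordinate of a uniform unit vector exceeds $t$ in modulus with probability at most $2\exp(-dt^2/2)$ [Ball, 1997, Lemma 2.2]. Hence, with probability at least $1-\exp(-\chi^2/3)$, all $\lceil\chi\rceil$ perturbed points satisfy

$$
|u_0|\le\chi\ell/\Lambda,\qquad \ell/2\le u_j\le3\ell/2\quad(1\le j\le k). \tag{6}
$$

We work on this event. A trial fails if it ends in the box with $\gamma u_0^2\le f_{\rm th}/2$. By (3), this holds in particular if the trial stays in the box and $|u_0|$ never increases.

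*Theorem 1(b).* Take $k=1$, $\theta_1=1$, $B\equiv I$ and $\tau=\chi^{12}/\Lambda$. Let the solver return $g$ with the sign of its $u_0$-component reversed whenever the resulting residual is at most $\tau\|g\|$. Otherwise let it return $g$.

In the box, the reversal takes place if $4\gamma|u_0|\le\tau\mu u_1$, which holds initially by (6). The update then multiplies $u_0$ by $1-2\eta\gamma$ and $u_1$ by $1-\eta\mu$. The condition therefore persists, both coordinates tend to zero, and the algorithm is trapped.

*The CG update.* Now take $B=\mathrm{diag}(\theta_0,\dots,\theta_k,1,\dots,1)$ with $0<\omega\le2$. Consider a point of the box with $u_j>0$ for $j\ge1$. The gradient components are $g_0=-2\gamma u_0$ and $g_j=\mu\theta_ju_j$.

Put $w_i=g_i^2/\theta_i$. The values of $p$ minimize $\sum_iw_ip(\theta_i)^2$ subject to $\sum_ic_ip(\theta_i)=1$. Therefore

$$
p(\theta_0)=\frac\omega{1+S},\qquad p(\theta_j)=\frac{\omega^2c_jw_0/w_j}{1+S},\qquad S=\omega^2\sum_{j\ge1}c_j^2\frac{w_0}{w_j}.
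$$

These formulas also hold when $w_0=0$. Define

$$
\Xi=\Big(\frac{4N\gamma u_0}{\mu\min_{j\ge1}u_j}\Big)^2 .
$$

Since $w_0/w_j\le\Xi/(4N^2)$, we obtain

$$
\frac\omega{1+\Xi}\le p(\theta_0)\le\omega,\qquad|p(\theta_j)|\le\Xi\quad(j\ge1). \tag{7}
$$

The update is

$$
u_0^+=\Big(1-\frac{2\eta\gamma}{\theta_0}\big(p(\theta_0)-1\big)\Big)u_0,\qquad
u_j^+=\big(1-\eta\mu(1-p(\theta_j))\big)u_j. \tag{8}
$$

*Theorem 2(c).* Use the nodes of Lemma 6(a), and put $\beta=(\omega-1)/4\in(0,\frac14]$. By (6), initially

$$
\sqrt\Xi\le8N\chi^{11}/\Lambda\le\chi^Cq_*^{k_*-k}\le\sqrt\beta ,
$$

provided $C_1$ is large. Whenever $\Xi\le\beta$, (7) gives $1+2\beta\le p(\theta_0)\le2$. By (8), the multiplier of $u_0$ then lies in $[0,\,1-4\beta\eta\gamma/\kappa]$, and the other multipliers lie in $[1-2\eta\mu,\,1-\eta\mu/2]$.

Since $\mu\le2\beta\gamma/\kappa$, the quantity $\Xi$ does not increase. By induction the trial stays in the box, and every $|u_i|$ decreases to zero. The algorithm is trapped. This also gives the lower bound in (1) for $\kappa>2$.

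*Theorem 3 at $\kappa=2$.* Fix $\zeta\in(0,1)$, and let $k$ be the largest even integer below $(1-\zeta)\log\Lambda/\log\log\Lambda$. Use Lemma 6(b) with $\vartheta=1/\log\chi$, so that $N\le\Lambda^{1-\zeta+o(1)}$.

While $\Xi\le\vartheta$, (7) and (8) show that the multiplier of $u_0$ lies in $[1,\,1+2\vartheta\eta\gamma]$ and the others lie in $[1-2\eta\mu,\,1]$. After at most $t_{\rm th}$ such steps,

$$
|u_0|\le\frac{\chi\ell}{\Lambda}\exp(4\vartheta\chi)=\ell\Lambda^{-1+o(1)},\qquad \ell/4\le u_j\le3\ell/2 .
$$

These bounds give $\Xi\le\Lambda^{-2\zeta+o(1)}\le\vartheta$ for large $d$, so by induction they hold throughout the trial. They also give $\gamma u_0^2\le f_{\rm th}/2$. Every trial fails, and the algorithm returns $x_0$, which is not an $\epsilon$-SOSP. ∎

## 6 Conclusion and future directions

We have determined, up to logarithmic factors, how accurately P-SCA must minimize a quadratic surrogate. For every $\kappa\ge2$ we have also found the required number of CG steps, including the leading constant. Bringing the condition number below $2$ reduces this number exponentially.

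For $\kappa<2$ we have only an upper bound, and we do not know whether a number of steps independent of $d$ suffices. Warm-started CG and finite precision arithmetic are also not covered.

# Supplementary Material

## Appendix 1: Proof of Lemma 2

Put $B_0=B(\tilde x)$, $x=\tilde x+B_0^{-1/2}y$ and $V(y)=U(x)-U(\tilde x)$. Since $B_0\succeq I$, the constants $L_1,L_2$ remain valid for $V$, and $\|\nabla V(0)\|\le g_{\rm th}$. The update becomes

$$
y^+=y-\eta\big(\nabla V(y)+E(y)\big),\qquad
E(y)=-B_0^{-1/2}e(x)+B_0^{1/2}\big(B(x)^{-1}-B_0^{-1}\big)\big(g-e(x)\big).
$$

For $\|y\|\le R$, we have $\|B(x)^{-1}-B_0^{-1}\|\le L_BR\le\sigma$. Thus, for $\|y\|,\|y'\|\le R$, (4) implies

$$
\|E(y)\|\le C\sigma\|g\|,\qquad
\|E(y)-E(y')\|\le C\Big(\sigma\|g-g'\|+\frac G\ell\|y-y'\|+\frac G\Lambda\Big). \tag{9}
$$

Write $f=f_{\rm th}$, $D_t=V(y_t)+f$ and $h_t=\|y_{t+1}-y_t\|$. Let $g_t$ be the gradient of $U$ at the $t$-th point of the trial. The sequence $D_t$ is nonincreasing by Lemma 1, and it is positive up to time $t_{\rm th}$ because the trial fails. Lemma 1 also gives

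$$
h_t^2\le4\kappa\eta(D_t-D_{t+1}),\qquad\eta\|g_t\|\le2\kappa h_t. \tag{10}
$$

The parameters satisfy $g_{\rm th}R=f$, $L_2R^3\le f$ and $r^2\le\sigma R^2$. In particular, $\eta D_0\le2\eta f+r^2/2$. For $\|y\|\le R$, Taylor expansion at $0$ gives

$$
\langle\nabla V(y),y\rangle\ge2V(y)-g_{\rm th}R-L_2R^3\ge2V(y)-2f. \tag{11}
$$

Let $P_n=\|y_0\|+\sum_{t<n}h_t$. We have $P_0\le\sqrt\kappa\,r\le R$. Suppose that $P_n\le R$ for some $n<t_{\rm th}$. For $t<n$, (9)–(11) yield

$$
\|y_{t+1}\|^2\le\|y_t\|^2-4\eta D_t+8\eta f+C\sigma Rh_t+h_t^2 .
$$

Sum over $t<j$, where $1\le j\le n$, using $D_t\ge D_j$, $\sum h_t\le R$ and $\sum h_t^2\le4\kappa\eta D_0$. The result is

$$
\eta jD_j\le C(\sigma R^2+\eta jf).
$$

By (10) and Cauchy–Schwarz,

$$
\sum_{t=j}^{\min\{2j-1,\,n\}}h_t\le\sqrt{4\kappa\eta jD_j}\le C\big(\sqrt\sigma R+\sqrt{\eta jf}\big).
$$

Add these bounds for $j=1,2,4,\dots$, together with $\|y_0\|$ and $h_0\le\sqrt{4\kappa\eta D_0}$. By (3),

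$$
P_{n+1}\le C\big(\chi\sqrt\sigma R+\sqrt{\eta t_{\rm th}f}\big)\le CR\chi^{-1/2}\le R .
$$

This completes the induction. ∎

## Appendix 2: Proof of Lemma 3

Keep the notation of Appendix 1. Let $H=\nabla^2V(0)$ have least eigenvalue $-\gamma_0$, so that $\gamma/\kappa\le\gamma_0\le L_1$. Put

$$
A=I-\eta H,\qquad\alpha=1+\eta\gamma_0,\qquad T=\lceil\chi/(\kappa\eta\gamma_0)\rceil\le t_{\rm th}.
$$

Then $\alpha^T\ge2^{\chi/\kappa}\ge\Lambda$. Since $a(1-a)^n\le1/(n+1)$ for $a\in[0,1]$,

$$
\|A^n\|=\alpha^n,\qquad\eta\|HA^n\|\le\alpha^n\Big(\eta\gamma_0+\frac1{n+1}\Big). \tag{12}
$$

Consider two failed trials $y_t,y_t'$ and put $v_t=y_t-y_t'$. Suppose that $v_0$ is parallel to a fixed eigenvector of $H$ for $-\gamma_0$. Let $G_t$ be the larger of the two gradient norms at time $t$. By Lemma 2 and (10), both trials stay in the ball of radius $R$, and $\eta\sum_{t<T}G_t\le CR$.

Write $v_{t+1}=Av_t+\eta w_t$. The Hessian bound gives $\|\nabla V(y_t)-\nabla V(y_t')-Hv_t\|\le L_2R\|v_t\|$. Together with (9), this yields

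$$
\|w_t\|\le C\Big(\sigma\|Hv_t\|+\big(L_2R+G_t/\ell\big)\|v_t\|+G_t/\Lambda\Big). \tag{13}
$$

Let $W=\eta\sum_{t<T}\alpha^{-t-1}\|w_t\|$. We have $v_t=\alpha^tv_0+\eta\sum_{i<t}A^{t-1-i}w_i$. Hence (12) and (3) give

$$
\|v_t-\alpha^tv_0\|\le\alpha^tW\quad(t\le T),\qquad
\eta\sum_{t<T}\alpha^{-t}\|Hv_t\|\le C\chi(\|v_0\|+W).
$$

Multiplying (13) by $\eta\alpha^{-t-1}$ and summing, we get

$$
W\le C\big(\sigma\chi+\eta TL_2R+R/\ell\big)(\|v_0\|+W)+CR/\Lambda .
$$

The coefficient of $\|v_0\|+W$ is at most $C\chi^{-2}\le1/3$. Therefore $W\le\|v_0\|/2+CR/\Lambda$. On the other hand, $2R\ge\|v_T\|\ge\alpha^T(\|v_0\|-W)$. Combining the two inequalities gives $\|v_0\|\le CR/\Lambda$.

In the original coordinates, the failing perturbations thus meet every line of one fixed direction in a set of diameter at most $CR/\Lambda$. The ratio of the volumes of the balls of radius $r$ in dimensions $d-1$ and $d$ is at most $\sqrt d/r$. By Fubini's theorem, the failure probability is at most

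$$
\frac{CR\sqrt d}{\Lambda r}=C\chi^{-3}\le\frac12 .\qquad∎
$$

## Appendix 3: Proof of Lemma 4

The residual is nonzero exactly when $g,Bg,\dots,B^kg$ are linearly independent. On this open set, the coefficients of $p$ solve a nonsingular linear system and are smooth. At a point where $e=0$, keep its residual polynomial as a competitor in Definition 2 at nearby points. This proves continuity there.

We need two estimates for polynomials.

*Differentiating in the matrix.* For a fixed polynomial $f$, let $\partial f$ be the derivative of $f(B)$ along the segment. Let $\mathsf T_n,\mathsf U_n$ be the Chebyshev polynomials of the first and second kind. Differentiating the three-term recurrence gives

$$
\frac{d}{dt}\mathsf T_n(X)=\mathsf U_{n-1}(X)\dot X+2\sum_{j=1}^{n-1}\mathsf U_{n-1-j}(X)\,\dot X\,\mathsf T_j(X).
$$

For symmetric $X$ with $\|X\|\le1$, this has norm at most $n^2\|\dot X\|$. The Chebyshev coefficients of $f$ on $[1,\kappa]$ have modulus at most $2\|f\|_\infty$. Hence

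$$
\|\partial f\|\le Ck^3\|f\|_\infty\|\dot B\|\qquad(\deg f\le k). \tag{14}
$$

*Polynomials of lower degree.* Let $\lambda_1,\dots,\lambda_k$ be the zeros of $p$, and put $p_j=p/(\lambda-\lambda_j)$. These form a basis of the polynomials of degree below $k$. For $i\ne j$, the product $p_ip_j$ is $p$ times a polynomial of degree $k-2$. So the vectors $p_j(B)g$ are mutually orthogonal, by (2). Moreover,

$$
\|p_j(B)g\|\ge\frac{\|e\|}{\kappa-1},\qquad
\|p_j\|_\infty\le\|p'\|_\infty\le\frac{2k^2M}{\kappa-1},
$$

where the last step is Markov's inequality for polynomials. Expanding in this basis and applying Cauchy–Schwarz gives

$$
\|u\|_\infty\|e\|\le2k^{5/2}M\|u(B)g\|\qquad(\deg u<k). \tag{15}
$$

*The derivative of the residual.* Since $p(0)=1$, we may write $\dot p(\lambda)=\lambda u(\lambda)$ with $\deg u<k$. With $w=u(B)g$,

$$
\dot e=p(B)\dot g+Bw+(\partial p)g. \tag{16}
$$

Differentiate (2) for a fixed $f$, and then take $f=u$. Since $\langle u(B)\dot g,e\rangle=\langle w,p(B)\dot g\rangle$, we obtain

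$$
w^TBw=-2\langle w,p(B)\dot g\rangle-\langle w,(\partial p)g\rangle-\langle(\partial u)g,e\rangle .
$$

By (14) and (15), the right side is at most $Ck^6M(\|\dot g\|+\|g\|\|\dot B\|)\,\|w\|$. The left side is at least $\|w\|^2$. This bounds $\|w\|$, and (16) completes the proof. ∎

## Appendix 4: Proof of Lemma 5

For $\lambda,\lambda_j\in[1,\kappa]$, we have $|1-\lambda/\lambda_j|\le\kappa-1$. This proves the first statement.

*Passing to the circle.* Put

$$
\lambda(z)=\frac{\kappa+1}2-\frac{\kappa-1}4\big(z+z^{-1}\big),\qquad q=\frac{\sqrt\kappa-1}{\sqrt\kappa+1}.
$$

The map $\lambda$ takes the unit circle onto $[1,\kappa]$, and $\lambda(q)=0$. Lift $\nu$ to a conjugation-invariant probability measure on the circle. The lift has at least $2k$ atoms.

Let $n=2k-1$, let $\Psi_0,\dots,\Psi_n$ be the monic orthogonal polynomials of the lift, and put $\Psi_j^*(z)=z^j\Psi_j(1/z)$. All coefficients are real. Szegő's recursion [Simon, 2005, §1.5] states that there are $\alpha_0,\dots,\alpha_{n-1}\in(-1,1)$ with

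$$
\Psi_{j+1}=z\Psi_j-\alpha_j\Psi_j^*,\qquad
\Psi_{j+1}^*=\Psi_j^*-\alpha_jz\Psi_j,\qquad
\|\Psi_n\|_{L^2}^2=\prod_{j<n}(1-\alpha_j^2).
$$

On the circle $|\Psi_j^*|=|\Psi_j|$, so $|\Psi_n|\le\prod_{j<n}(1+|\alpha_j|)$ there. Define

$$
F(z)=z^{1-k}\Psi_n(z)+z^{k-1}\Psi_n(1/z)=z^{-k}\big(z\Psi_n(z)+\Psi_n^*(z)\big).
$$

This is a polynomial of degree $k$ in $\lambda(z)$, and it is orthogonal to $z^j$ for $|j|<k$. Hence $p(\lambda(z))=F(z)/F(q)$. On the circle, $|F|\le2|\Psi_n|$.

*Product bounds.* Put $b_j=\Psi_j(q)/\Psi_j^*(q)$ and $m_j=1-\alpha_jqb_j$, so that $b_0=1$. The recursion gives $\Psi_{j+1}^*(q)=m_j\Psi_j^*(q)$ and

$$
1\pm b_{j+1}=\frac{(1\mp\alpha_j)(1\pm qb_j)}{m_j}.
$$

By induction, $m_j>0$ and $|b_{j+1}|<1$. It follows that

$$
\frac{1-\alpha_j^2}{m_j^2}=\frac{1-b_{j+1}^2}{1-q^2b_j^2},\qquad
\frac{1+|\alpha_j|}{m_j}\le\frac{1+|b_{j+1}|}{1-q|b_j|},\qquad
F(q)\ge(1-q)q^{-k}\prod_{j<n}m_j .
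$$

For $1\le j\le n$, define the positive numbers

$$
a_j=\sqrt q\,\frac{1+|b_j|}{1-q|b_j|},\qquad
\bar a_j=\sqrt q\,\frac{1-|b_j|}{1+q|b_j|}.
$$

We have $\rho=\|F\|_{L^2}/F(q)$ and $M=\max_{|z|=1}|F|/F(q)$. Shifting the index in the denominators above costs only a constant factor, so

$$
\rho^2\le C\prod_{j=1}^na_j\bar a_j,\qquad M\le C\prod_{j=1}^na_j. \tag{17}
$$

Put $h=2\sqrt q/(1-q)=\sqrt{\kappa-1}$. Direct calculation gives

$$
a_j+\bar a_j=\frac{2\sqrt q\,(1+qb_j^2)}{1-q^2b_j^2}=h(1-a_j\bar a_j),
\qquad\text{so}\qquad
\bar a_j=\frac{h-a_j}{1+ha_j}.
$$

*The case $\kappa>2$.* The function $t\mapsto\log(h-\exp t)-\log(1+h\exp t)$ is concave for $t<\log h$. At $t=0$ its value is $\log q_*$ and its slope is $-(h^2+1)/(h^2-1)=-\kappa/(\kappa-2)$. Comparison with this tangent line gives

$$
a_j\bar a_j\le q_*\,a_j^{-2/(\kappa-2)} .
$$

By (17), $\rho^2\le Cq_*^{2k-1}M^{-2/(\kappa-2)}$, as required.

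*The case $\kappa=2$.* Now $h=1$, so $a_j<1$ and $a_j\bar a_j\le1-a_j\le\log(1/a_j)$. By (17), $\sum_j\log(1/a_j)\le\log(C/M)$. The arithmetic–geometric mean inequality then gives $\rho^2\le C\big(\log(C/M)/n\big)^n$. ∎

## Appendix 5: Proof of Lemma 6

Let $n$ be the largest even integer with $n\le k$. Take $\theta_1,\dots,\theta_n$ to be the zeros of the Chebyshev polynomial of degree $n$ for an interval $[1,a]$, with $a$ chosen below.

In the variable $t$ that maps $[1,a]$ onto $[-1,1]$, the Lagrange basis of these $n$ nodes is

$$
\frac1n\Big(1+2\sum_{i=1}^{n-1}\mathsf T_i(t_j)\mathsf T_i(t)\Big).
$$

At $\lambda=0$, each basis polynomial therefore has modulus at most $2\big(\frac{\sqrt a+1}{\sqrt a-1}\big)^n$.

The one or two remaining nodes will be at distance at least $1/2$ from $[1,a]$. Adding one such node multiplies these values by at most $2\kappa$. When $k$ is odd, $c_k$ is controlled by $\sum_ic_i=1$ and $0<c_0<1$. In all cases below, it follows that

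$$
N\le Ck\Big(\frac{\sqrt a+1}{\sqrt a-1}\Big)^k. \tag{18}
$$

*(a)* Let $\omega_0=\min\{2,\kappa-1\}$.

- For even $k$, take $\theta_0=\kappa$ and $\Omega=\omega_0$.
- For odd $k$, take $\theta_k=\kappa$, $\theta_0=\kappa(1-1/k)$ and $\Omega=k\omega_0$.

In both cases, $\omega=\omega_0$ is equivalent to $P(a)=\Omega$, where

$$
P(a)=\prod_{j=1}^n\frac{\theta_0-\theta_j}{\theta_j}=\prod_{j=1}^n\Big(1+\frac{\theta_0-1-a}{\theta_j}\Big).
$$

The second expression uses the symmetry $\theta\mapsto1+a-\theta$ of the Chebyshev nodes.

We have $P(\theta_0-1)=1<\Omega$. As $a\downarrow1$, $P(a)$ tends to $(\theta_0-1)^n$. For every even $k$ and every odd $k\ge C$, we have $\theta_0>2$ and this limit exceeds $\Omega$. So some $a\in(1,\theta_0-1)$ satisfies $P(a)=\Omega$.

For this $a$, we have $\big(1+(\theta_0-1-a)/\kappa\big)^n\le2k$, and hence

$$
0<\kappa-1-a\le C\log(2k)/k .
$$

The function $a\mapsto\log\frac{\sqrt a+1}{\sqrt a-1}$ is Lipschitz near $\kappa-1>1$, where it equals $\log(1/q_*)$. So (18) gives $N\le(2k)^Cq_*^{-k}$ for large $k$. Enlarging $C$ covers the finitely many remaining values of $k$.

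*(b)* Take $\theta_0=2$ and $a=1+\vartheta/(2k)$. Since $k$ is even, $\omega=\prod_{j=1}^k(2/\theta_j-1)$. Each factor lies in $[1-\vartheta/k,\,1]$, so $1-\vartheta\le\omega\le1$. Finally, $\frac{\sqrt a+1}{\sqrt a-1}\le Ck/\vartheta$, and (18) gives the bound on $N$. ∎
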